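# The exact semidefinite lift and project index of the covering polytope of complete graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lift and project procedures on the problem of covering the nodes of a graph by edges. For the complete graph on $2s+1\ge5$ nodes, Aguilera, Bianchi and Nasini showed that the $N_+$ procedure of Lovász and Schrijver needs more than $s$ and at most $s^2$ steps, and left the exact number open. We prove that it is $s^2$, even if every quadratic inequality valid for all 0–1 vectors is added in each lifting. More generally, a factor-critical graph with $2s+1$ nodes and $m$ edges needs at least $m-s(s+1)$ steps. We also show that the Sherali–Adams index of the covering problem on $K_{2s+1}$ is of order $s^2$, and we find the $N_+$-rank of every odd set covering inequality of a complete graph.

*Keywords:* Edge covering; Lift and project; Semidefinite relaxations; Factor-critical graphs

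## 1. Introduction

A lift and project procedure turns a polytope $\mathscr K$ in the unit cube into a decreasing sequence of convex sets, ending at the convex hull of the 0–1 points of $\mathscr K$. The number of steps taken is the *index* of $\mathscr K$. Standard examples are the disjunctive (BCC) procedure of Balas, Ceria and Cornuéjols [4], the linear and semidefinite procedures $N$ and $N_+$ of Lovász and Schrijver [11], and the hierarchy (SA) of Sherali and Adams [15].

On the matching problem in $K_{2s+1}$ these procedures behave very differently. The disjunctive index is $s^2$ [1], while Stephen and Tunçel [16] proved that the $N_+$-index is $s$, and Mathieu and Sinclair [12] that the SA-index is $2s-1$.

Aguilera, Bianchi and Nasini [1] considered the companion problem of covering nodes by edges. They found that its disjunctive index is again $s^2$ and that its $N_+$-index exceeds $s$ when $s\ge2$ [1, Theorems 3 and 11]. They left the exact $N_+$-index as an open problem. Au, Lindzey and Tunçel [2] later gave lower bounds for hypergraph coverings, which reduce to $s$ in this case. We know of no earlier lower bound above $s+1$.

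We show that, on coverings of $K_{2s+1}$, positive semidefiniteness does not save a single step over the disjunctive procedure, and that the Sherali–Adams hierarchy saves at most a constant factor. Table 1 summarizes these results.

**Table 1.** Indices of the covering problem on $K_{2s+1}$, $s\ge 2$

| | BCC | $N$ | $N_+$ | SA |
|---|---|---|---|---|
| Following from [1] | $s^2$ | between $s+1$ and $s^2$ | between $s+1$ and $s^2$ | at most $s^2$ |
| This paper | | $s^2$ | $s^2$ | $\Theta(s^2)$ |

Section 2 fixes the notation. Section 3 describes the operators and gives a way of gaining one step in a lower bound. Section 4 proves the graph-theoretic result that lets us repeat this gain, and Section 5 obtains the $N_+$-index. Section 6 treats the Sherali–Adams hierarchy by an independent argument. Section 7 deals with individual odd set inequalities and with complete graphs of even order.

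## 2. The covering polytope and factor-critical graphs

All graphs are simple. For $G=(V,E)$ and $U\subset V$, we write $G[U]$ for the induced subgraph, $E(U)$ for its edge set, and $\delta(U)$ for the set of edges with exactly one end in $U$. A node $u$ has neighborhood $\Gamma(u)$ and degree $d(u)$. Edge sets are identified with their characteristic vectors, and $x(F)=\sum_{e\in F}x_e$.

The relaxation $\mathscr K=\mathscr K(G)$ is given by

$$x(\delta(u))\ge1\quad(u\in V),\qquad 0\le x_e\le1\quad(e\in E).\tag{1}$$

Its 0–1 points are the *coverings*, and they form the set $\mathscr K^0$. The polytope $\operatorname{conv}(\mathscr K^0)$ is described [5] by (1) and the *$U$-inequalities*

$$x(E(U)\cup\delta(U))\ge\frac{|U|+1}{2}\qquad(U\subset V,\ |U|\ge3\text{ odd}).\tag{2}$$

If $|V|=2s+1$, the $V$-inequality reads $x(E)\ge s+1$. We then call a covering *tight* if it has $s+1$ edges, and a point *violating* if $x(E)<s+1$.

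A matching is *near-perfect* if it misses exactly one node. A graph is *factor-critical* if every node is missed by some near-perfect matching. Such a graph is connected, and its degrees are at least 2 unless it is a single node. Joining a new node to all nodes of a graph with a perfect matching gives a factor-critical graph. A subgraph $B$ of $G$, not necessarily induced, is *nice* if $G-V(B)$ has a perfect matching, possibly empty.

The *excess* of a graph $H$ of odd order is the integer

$$\varphi(H)=|E(H)|-\frac{|V(H)|^2-1}{4}.$$

Thus $\varphi(K_{s,s+1})=0$ and $\varphi(K_{2s+1})=s^2$.

We need the following case of the Gallai–Edmonds theorem [10, Section 3.2].

**Theorem 1** (Gallai–Edmonds). *Let $G$ have a near-perfect matching. Let $D$ be the set of nodes missed by some such matching, $A$ the set of nodes outside $D$ with a neighbor in $D$, and $C$ the set of remaining nodes. Then $G[D]$ has $|A|+1$ components, all factor-critical. Every near-perfect matching of $G$ consists of a perfect matching of $G[C]$, a near-perfect matching of each of these components, and edges joining the nodes of $A$ to distinct components.*

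We call the components of $G[D]$ the *pieces* of $G$. Every piece is nice, as is seen from a near-perfect matching that misses one of its nodes. Conversely, a nice factor-critical subgraph is connected and has all its nodes in $D$, so it lies in a piece.

## 3. The operators and their properties

Let $P\subset[0,1]^E$ be convex, and let $\hat P$ be the cone generated by the vectors $(1,x)$ with $x\in P$. A point $x$ belongs to $N(P)$ if some symmetric matrix $Y$ satisfies

$$Y\mathbf e_0=\operatorname{diag}(Y)=(1,x),\qquad Y\mathbf e_e\in\hat P,\quad Y(\mathbf e_0-\mathbf e_e)\in\hat P\quad(e\in E).$$

It belongs to $N_+(P)$ if $Y$ can also be chosen positive semidefinite.

Our lower bounds hold for a stronger operator. Let $N_c(P)$ be the set of means of random vectors $\xi\in\{0,1\}^E$ such that

$$\mathbb E[\xi\mid\xi_e=a]\in P\quad\text{whenever }e\in E,\ a\in\{0,1\}\text{ and }\Pr(\xi_e=a)>0.$$

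Taking $Y=\mathbb E[(1,\xi)(1,\xi)^{\mathrm T}]$ shows that $N_c(P)\subset N_+(P)$. In fact $N_c$ is obtained from $N$ by requiring $Y$ to lie in the correlation cone, that is, to satisfy the linearization of every quadratic inequality valid on $\{0,1\}^E$.

The set $N_c(P)$ is convex, lies in $P$, and contains the 0–1 points of $P$. It is also immediate from the definition that $N_c$ is monotone and commutes with appending coordinates fixed at 0 or 1.

For $T\in\{N,N_+,N_c\}$, the *$T$-rank* of an inequality is the least $r$ for which it is valid on $T^r(\mathscr K)$. The *$T$-index* is the least $r$ with $T^r(\mathscr K)=\operatorname{conv}(\mathscr K^0)$. The disjunctive rank and index are the least values of $|F|$ for which the same statements hold for

$$P_F(\mathscr K)=\operatorname{conv}\{x\in\mathscr K: x_e\in\{0,1\}\text{ for all }e\in F\}.$$

By the above and [7, Theorem 3.4],

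$$N_c^r(\mathscr K)\subset N_+^r(\mathscr K)\subset N^r(\mathscr K)\subset P_F(\mathscr K)\qquad\text{if }|F|=r.\tag{3}$$

The upper bound we need is known [1, Lemma 2]. We include a short proof.

**Lemma 2.** *Let $U_1,U_2$ partition an odd set $U$, and let $F=E(U_1)\cup E(U_2)$. Then the $U$-inequality is valid for $P_F(\mathscr K)$. If $U=V$, then $P_F(\mathscr K)=\operatorname{conv}(\mathscr K^0)$.*

**Proof.** Fix the variables of $F$ at 0–1 values, and keep from (1) the bounds and the constraints of the nodes of $U$. Every remaining edge has at most one end in each $U_i$, so this system is totally unimodular. Its solutions are therefore convex combinations of edge sets covering $U$. Both claims follow. □

### 3.1. The perturbation lemma

In this subsection $H=(V,E)$ has $2s+1$ nodes. A *face* is a face of the cube $[0,1]^E$, and its *free* edges are those whose coordinates it does not fix. A face $Q$ is *good for $P$* if

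1. $Q$ contains tight coverings, and they affinely span $\{x\in\operatorname{aff}Q: x(E)=s+1\}$;
2. $P\cap Q$ contains a violating point.

The next lemma uses an idea of Au and Tunçel [3, Lemmas 12 and 13]. For down-closed sets, they perturb the sum of the 0–1 points of a facet by subtracting a small multiple of a 0–1 vector. For coverings the multiple can be added instead, and this is why the argument applies to $N_c$.

**Lemma 3** (Perturbation Lemma). *Let $P\subset[0,1]^E$ be convex and contain all coverings of $H$. Let $z\in\{0,1\}^E$ satisfy $z(E)\le s$. Suppose that, for every $e\in E$, the point $z$ lies in a face $Q_e$ that fixes $x_e$ and is good for $P$. Then $N_c(P)$ contains a violating point.*

**Proof.** Fix $e$. Let $T_e$ be the set of tight coverings in $Q_e$, let $y$ be their average, and let $p\in P\cap Q_e$ be violating. Since $z$ is also violating, we can write

$$z-y=\lambda(p-y)+h,\qquad\lambda>0,\quad h(E)=0.$$

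The vector $h$ is parallel to $Q_e$, and hence to $\operatorname{aff}T_e$. As $y$ is in the relative interior of $\operatorname{conv}T_e$, for all small $t>0$ we have

$$y+t(z-y)=t\lambda\,p+(1-t\lambda)\Big(y+\frac{t}{1-t\lambda}\,h\Big)\in P.\tag{4}$$

Give weight 1 to every tight covering of $H$ and weight $\varepsilon$ to $z$, and draw $\xi$ with probability proportional to these weights. Then $\mathbb E[\xi\mid\xi\in Q_e]$ is the point (4) with $t=\varepsilon/(|T_e|+\varepsilon)$. Choose $\varepsilon>0$ so small that this point is in $P$ for every $e$.

The event $\xi\in Q_e$ is contained in the event $\xi_e=z_e$, and $\xi$ is a covering whenever $\xi\notin Q_e$. By convexity, the conditional means of $\xi$ given $\xi_e$ lie in $P$. So $\mathbb E\xi\in N_c(P)$, and this point is violating. □

Good faces come from nice subgraphs.

**Lemma 4.** *Let $B$ be a nice factor-critical subgraph of $H$ with at least three nodes, and let $M$ be a perfect matching of $H-V(B)$. Suppose the $V(B)$-inequality is not valid for $N_c^r(\mathscr K(B))$.*

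(a) *The set $N_c^r(\mathscr K(H))$ contains a violating point.*

(b) *Let $Q$ be a face obtained by fixing $M$ at 1 and some edges outside $M\cup E(B)$ at 0. If every free edge of $Q$ has an end in $B$, then $Q$ is good for $N_c^r(\mathscr K(H))$.*

**Proof.** Extend vectors on $E(B)$ by 1 on $M$ and by 0 elsewhere. This maps $\mathscr K(B)$ into $\mathscr K(H)$, and hence $N_c^r(\mathscr K(B))$ into $N_c^r(\mathscr K(H))$. It takes violating points to violating points, and its image lies in $Q$. This proves (a) and the second condition for a good face.

For the first condition, let $w$ be a node of $B$ and $M_w$ a perfect matching of $B-w$. For every free edge $f$ at $w$, the set $M\cup M_w\cup\{f\}$ is a tight covering in $Q$. Consider a linear function of the free variables that is constant on the tight coverings in $Q$. It must have equal coefficients on all free edges at $w$. Since $B$ is connected, its edges are free, and every free edge meets $B$, all its coefficients are equal. □

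## 4. Critical edges in factor-critical graphs

An edge $e$ of a factor-critical graph $H$ is *critical* if $H-e$ is not factor-critical. Lemma 4 allows us to fix a noncritical edge at 0. We would like to fix the critical edges at 1, and Lemma 3 requires that at most $s$ edges be treated in this way.

Call a factor-critical graph $H$ *reduced* if $\varphi(H)\ge2$ and $\varphi(B)<\varphi(H)$ for every nice factor-critical subgraph $B\ne H$. This section proves the following.

**Theorem 5.** *Let $H$ be reduced.*

(a) *If $uv$ is critical, then $H-u-v$ is factor-critical and has excess $\varphi(H)-1$.*

(b) *At most one node has degree 2, and two critical edges can meet only at such a node.*

We need four lemmas. Throughout, $H=(V,E)$ is factor-critical with $n=2s+1$ nodes, degrees refer to $H$, and $e=uv$ is critical. Put

$$G_0=H-e,\qquad G_1=H-u-v.$$

A perfect matching of $H-u$ is near-perfect in $G_0$. After its edge at $v$ is removed, it is near-perfect in $G_1$. So Theorem 1 gives sets $D_i,A_i,C_i$ for each $G_i$. All pieces of $G_0$ and $G_1$ are nice proper subgraphs of $H$.

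Clearly $u,v\in D_0$. For any node $w$, a perfect matching of $H-w$ either avoids $e$ or contains it. Therefore

$$V=D_0\cup D_1.\tag{5}$$

Counting edges gives

$$\varphi(G_0)=\varphi(H)-1,\qquad\varphi(G_1)=\varphi(H)+n-d(u)-d(v).\tag{6}$$

The first lemma is a degree count of the kind used by Bondy and Chvátal [6].

**Lemma 6.** *The nodes $u,v$ lie in different pieces $B_u,B_v$ of $G_0$, and $d(u)+d(v)\le n+1$. If equality holds, then $C_0=\emptyset$, all other pieces of $G_0$ are single nodes, $u$ is adjacent to all other nodes of $A_0\cup V(B_u)$, and $v$ is adjacent to all other nodes of $A_0\cup V(B_v)$.*

**Proof.** Put $a=|A_0|$, and suppose $u,v$ lie in one piece. Then $H-A_0$ has at least $a+1$ odd components. If $a\ge1$, deleting a node of $A_0$ from $H$ leaves no perfect matching. If $a=0$, the only piece contains every node because $H$ is connected, so $G_0$ is factor-critical. Both conclusions are false.

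There are $a-1$ pieces besides $B_u$ and $B_v$, so

$$d(u)+d(v)\le2a+|V(B_u)|+|V(B_v)|\le2a+n-a-(a-1)=n+1.$$

Equality in both steps gives the stated structure. □

The main step compares the two decompositions.

**Lemma 7.** *Let $B$ have the largest order among all pieces of $G_0$ and $G_1$, and say it is a piece of $G_i$. Then $\varphi(B)\ge\varphi(G_i)$. If equality holds, then $C_i=\emptyset$, all other pieces of $G_i$ are single nodes, and every node of $A_i$ is adjacent to every node of $D_i$.*

**Proof.** Write $D,A,C$ for the sets of $G_i$, and $D',A',C'$ for those of $G'=G_{1-i}$. Put $b=|V(B)|$, $a=|A|$ and $c=|C|$. By (5), $A\cup C\subset D'$ and $A'\cup C'\subset D$. No node of $A\cup C$ is an end of $e$.

For $w\in A$, let $\alpha(w)$ be its number of neighbors in $A$, and $\beta(w)$ its number of non-neighbors in $D$. We claim that

$$\alpha(w)\le\beta(w).\tag{7}$$

Let $X$ be the node set of the piece of $G'$ containing $w$. Put $k=|X\cap A|$ and $R=(D\cap D')\setminus X$. All neighbors of $w$ in $D'$ lie in $X$, and $w$ has none in $C'$. Hence

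$$\alpha(w)\le k-1,\qquad\beta(w)\ge|R|+|C'|.\tag{8}$$

Let $\omega=2$ if $i=0$, and $\omega=0$ if $i=1$. The set $D$ consists of $D\cap X$, $R$, $A'$, $C'$ and, when $i=0$, the nodes $u,v$. By the choice of $B$ we have $|D\cap X|\le b-k$. Also, $D$ contains $B$ and $a$ further pieces. Thus

$$a+b\le|D|\le b-k+|R|+|A'|+|C'|+\omega.\tag{9}$$

No piece of $G'$ lies inside $C$. Indeed, the outside neighbors in $H$ of such a piece would belong to $V\setminus D'\subset D$. There are no edges between $C$ and $D$, so $H$ would be disconnected. Consequently each of the $|A'|$ pieces of $G'$ not containing $w$ meets $A\setminus X$, or $R$, or, when $i=1$, the set $\{u,v\}$. This gives

$$|A'|\le a-k+|R|+2-\omega.$$

Substituting in (9), we obtain $2(k-1)\le2|R|+|C'|$. Now (7) follows from (8).

Let the other pieces of $G_i$ have orders $b_1,\dots,b_a$. Put $t=\sum_j(b_j-1)$ and $\beta=\sum_{w\in A}\beta(w)$. Then $|D|=a+b+t$, and $G_i$ has $b+2a+t+c$ nodes. The edges of $G_i$ outside $B$ are of three kinds.

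- The other pieces contain at most $\sum_j\binom{b_j}{2}\le bt/2$ edges.
- By (7), the number of edges inside $A$ or between $A$ and $D$ is
$$\sum_{w\in A}\Big(|D|-\beta(w)+\frac{\alpha(w)}2\Big)\le a(a+b+t)-\frac\beta2.$$
- At most $c(a+b-1)/2$ edges meet $C$. To see this, note that the $G_i$-neighbors of a node of $C$ lie in $A\cup C\subset D'$, and so in its own piece of $G'$. The $G_i$-degrees on $C$ therefore sum to at most $c(b-1)$. Adding the at most $ac$ edges between $A$ and $C$ counts every edge meeting $C$ twice.

Subtracting these three bounds from $\big((b+2a+t+c)^2-b^2\big)/4$ yields

$$\varphi(B)-\varphi(G_i)\ge\frac{(t+c)^2}{4}+\frac{c(a+1)}{2}+\frac\beta2.$$

The right side is nonnegative, and it vanishes only when $t=c=\beta=0$. □

**Lemma 8.** *If $H$ is reduced, then $d(u)+d(v)=n+1$, $C_1=\emptyset$, $|D_1|\ge s+1$, and every node of $A_1$ is adjacent to every node of $D_1$.*

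**Proof.** Choose $B$ and $i$ as in Lemma 7, taking $i=1$ if possible, and let $b=|V(B)|$. Since $H$ is reduced, (6) and Lemmas 6 and 7 give

$$\varphi(H)-1\ge\varphi(B)\ge\varphi(G_i)\ge\varphi(H)-1.$$

So $G_i$ has the structure in the equality case of Lemma 7. Moreover $\varphi(B)\ge1$, so $b\ge3$.

Suppose $i=0$, and put $a=|A_0|$. By Lemma 6, at most one of $u,v$ is in $B$.

- If one is, say $v$, take $w\in A_0$. Then $B-v$ together with $w$ is factor-critical and has $b$ nodes. The rest of $G_1$ consists of $a-1$ nodes of $A_0$, all adjacent to $a-1$ other nodes.
- If neither is, then $a\ge2$. Take distinct $w,w'\in A_0$. Then $B$ together with $w,w'$ is factor-critical. To miss one of $w,w'$, match the other into $B$. To miss a node $y$ of $B$, replace an edge $pq$ of a perfect matching of $B-y$ by $wp$ and $w'q$. The rest of $G_1$ consists of $a-2$ nodes of $A_0$, all adjacent to $a-2$ other nodes.

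In either case $G_1$ has a nice factor-critical subgraph with at least $b$ nodes, and hence a piece of at least that order. This contradicts the choice of $i$.

Thus $i=1$, and (6) gives $d(u)+d(v)=n+1$. Finally $n-2=b+2|A_1|$, so $|D_1|=b+|A_1|=(n-2+b)/2\ge s+1$. □

For reduced $H$, the equality case of Lemma 6 therefore applies. Write $A_e=A_0$ and $a=|A_e|$, and let $I_e$ be the set of the $a-1$ nodes that form the pieces of $G_0$ other than $B_u,B_v$.

**Lemma 9.** *If $H$ is reduced, then $B_u$ or $B_v$ is a single node.*

**Proof.** Suppose $|V(B_v)|\ge|V(B_u)|=2k+1$ with $k\ge1$, and put $X=V(B_u)\setminus\{u\}$. Since $H[X]$ has a perfect matching, $H-X$ is nice. We show that it is factor-critical. Let $y\in V\setminus X$.

If $y\in A_e$, every perfect matching of $H-y$ contains $e$ and matches $I_e$ onto $A_e\setminus\{y\}$. It therefore matches $X$ within itself, and restricts to a perfect matching of $H-X-y$.

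Otherwise $y\in D_0$, and we take a perfect matching of $G_0-y$. If $y=u$, it again matches $X$ within itself. If $y\ne u$, exactly one of its edges leaves $B_u$, ending at some $w\in A_e$. Replace all its edges meeting $B_u$ by $uw$.

At most $\binom{2k}{2}+2k(a+1)=k(2k+2a+1)$ edges meet $X$. Since $n\ge2a+4k+1$,

$$\varphi(H-X)-\varphi(H)\ge k(n-k)-k(2k+2a+1)\ge k^2.$$

This is impossible in a reduced graph. □

**Proof of Theorem 5.** Given a critical edge $e=uv$, name its ends so that $B_u$ is the single node $u$. We call $u$ the *low* end and $v$ the *high* end. The preceding lemmas show the following.

(i) $\Gamma(u)=A_e\cup\{v\}$.

(ii) $I_e$ is the set of nodes other than $v$ that are not adjacent to $v$. All neighbors of its nodes lie in $A_e$.

(iii) If $y\in A_e$, every perfect matching of $H-y$ contains $e$.

Since $n=2|A_e|+|V(B_v)|$, we have $|A_e|\le s$ and $d(u)\le s+1\le d(v)$. If both degrees equal $s+1$, then $B_v$ is also a single node, and either end may be called low.

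(a) By (6) and Lemma 8, it suffices to prove $A_1=\emptyset$. Suppose $y\in A_1$. Nodes of $A_1$ have at least $s+1$ neighbors, and nodes of $I_e$ have at most $s$. Hence $I_e\subset D_1$. Also $A_e\subset D_1$ by (5), so $y$ lies in $B_v$. By Lemma 8, $y$ is adjacent to all of $I_e$, and (ii) forces $I_e=\emptyset$.

Thus $A_e$ is a single node $w$, and $d(u)=2$. Every edge at a node of degree 2 is critical, so Lemma 8 applied to $uw$ gives $d(w)=n-1$. Now $G_1$ is obtained by joining $w$ to all nodes of $B_v-v$. It is therefore factor-critical, contrary to $A_1\ne\emptyset$.

(b) As just seen, both neighbors of a node of degree 2 have degree $n-1$. Here $n\ge5$, because $\varphi(H)\ge2$. Two nodes of degree 2 would thus have the same two neighbors, and deleting one of these neighbors would leave no perfect matching. So at most one node has degree 2.

Let $e=pq$ and $f=pq'$ be distinct critical edges. By (iii), $A_e\cap A_f=\emptyset$.

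If $d(p)\le s+1$, take $p$ as the low end of both edges. By (i), the sets $\Gamma(p)\setminus\{q\}$ and $\Gamma(p)\setminus\{q'\}$ are disjoint, so $d(p)=2$.

If $d(p)>s+1$, then $p$ is the high end of both, and $I_e=I_f$ by (ii). A node of this set would have a neighbor in $A_e\cap A_f$, so the set is empty. Then $d(p)=n-1$ and $d(q)=d(q')=2$, which we have excluded. □

## 5. The $N_+$-index on the covering problem

We can now prove the lower bound for all factor-critical graphs.

**Theorem 10.** *Let $H=(V,E)$ be factor-critical with $2s+1\ge3$ nodes. Relative to $\mathscr K(H)$, the inequality $x(E)\ge s+1$ has $N_c$-rank, and hence $N_+$-rank, at least $|E|-s(s+1)$.*

**Proof.** Put $r=\varphi(H)=|E|-s(s+1)$, and assume $r\ge1$. We show by induction on $|E|$ that $N_c^{r-1}(\mathscr K(H))$ contains a violating point.

Suppose $r=1$. For each node $w$ choose a perfect matching $M_w$ of $H-w$. The point $x=\frac1{2s}\sum_wM_w$ satisfies $x(\delta(u))=1$ for every $u$. So it lies in $\mathscr K(H)$ and has $x(E)=s+\frac12$.

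Suppose $r\ge2$. If $H$ is not reduced, it has a nice factor-critical subgraph with fewer edges and excess at least $r$. The induction hypothesis and Lemma 4(a) then give the claim.

Let $H$ be reduced, and let $Z$ be its set of critical edges, with one exception: if there is a node $p$ of degree 2, with neighbors $q,q'$, we keep $pq$ and omit $pq'$. By Theorem 5(b), $Z$ is a matching, so $|Z|\le s$. To each edge $e$ we assign a subgraph $B$, a matching $M$ and a face $Q_e$:

| Edge $e$ | $B$ | $M$ | $Q_e$ |
|---|---|---|---|
| not critical | $H-e$ | $\emptyset$ | $x_e=0$ |
| $uv\in Z$ | $H-u-v$ | $\{uv\}$ | $x_{uv}=1$ |
| the omitted edge $pq'$ | $H-p-q$ | $\{pq\}$ | $x_{pq}=1,\ x_{pq'}=0$ |

In each row $B$ is nice and factor-critical, with excess $r-1\ge1$. For the last two rows this is Theorem 5(a). The face $Q_e$ fixes $x_e$ and contains the characteristic vector of $Z$, and each of its free edges has an end in $B$.

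By induction and Lemma 4(b), every $Q_e$ is good for $N_c^{r-2}(\mathscr K(H))$. Lemma 3 now gives a violating point in $N_c^{r-1}(\mathscr K(H))$. □

The bound is attained on a large family of graphs.

**Corollary 11.** *Let $H$ be factor-critical with $2s+1\ge3$ nodes and $m$ edges, and suppose it contains $K_{s,s+1}$. Then the $N_c$-, $N_+$-, $N$- and disjunctive indices of $\mathscr K(H)$ all equal $m-s(s+1)$.*

**Proof.** Apply Lemma 2 to the two sides of $K_{s,s+1}$, for which $|F|=m-s(s+1)$. Then use (3) and Theorem 10. □

Taking $H$ complete answers the question of [1].

**Theorem 12.** *For every $s\ge1$, the $N_+$-index of the covering problem on $K_{2s+1}$ is $s^2$. The same holds for the $N$- and $N_c$-indices.*

## 6. The Sherali–Adams index on the covering problem

Here $G=K_n$ with $n=2s+1$. A point $x$ belongs to the level $k$ relaxation $\mathrm{SA}^k(\mathscr K)$ if there is a signed measure $\nu$ on $\{0,1\}^E$, with total mass 1 and mean $x$, such that

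$$\sum_{y\in Q\cap\{0,1\}^E}\nu(y)\,g(y)\ge0\tag{10}$$

for every inequality $g\ge0$ of (1) and every face $Q$ fixing at most $k$ coordinates. The SA-index is the least $k$ for which this relaxation equals $\operatorname{conv}(\mathscr K^0)$.

Since $\mathrm{SA}^k(\mathscr K)\subset N^k(\mathscr K)$ [9, 11], the SA-index is at most $s^2$. Theorem 12 gives no lower bound for it, so a separate argument is needed.

**Theorem 13.** *There is a constant $\gamma>0$ such that, for all sufficiently large odd $n$, the SA-index of the covering problem on $K_n$ exceeds $\gamma n^2$.*

We make no attempt to optimize $\gamma$. Put $L=2^{163}$ and $\gamma=1/(36L)$, and let $n$ be large. Call a face *admissible* if it fixes at most $2\gamma n^2$ coordinates.

A *cherry* is a path with two edges. For $t\in\{1,3,5\}$, let $\mu_t$ be the uniform distribution on the coverings whose components are $t$ cherries and $(n-3t)/2$ single edges. These coverings have $s+1+(t-1)/2$ edges, and those with $t=1$ are exactly the tight ones.

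Let $\pi$ be the law of a random edge set containing each edge independently with probability $p=L/n$, restricted to coverings and not renormalized.

We bound $\mu_3(Q)$ in two ways, according to how many edges $Q$ fixes at 1. The first bound is modeled on the comparisons of measures used by Razborov [13] and Rothvoss [14].

**Lemma 14.** *If an admissible face $Q$ contains no tight covering and fixes at most $n/40$ edges at 1, then $\mu_3(Q)\le\frac9{20}\mu_5(Q)$.*

**Proof.** Draw $X$ from $\mu_3$. Among its $h=(n-9)/2$ single edges, choose uniformly an ordered triple $ab,cd,uv$ of distinct edges, each with an orientation. Let $X'$ be obtained by replacing $ab$ with $ac$ and $bu$. It has five cherries.

The inverse operation *merges* two cherries: it selects a leaf of each, deletes the edges at these leaves, and joins the leaves. These operations give a bijection between the choices of $X$ with an oriented triple and the choices of $X'$ with an ordered pair of leaves in different cherries. Hence $X'$ has law $\mu_5$ and, given $X'$, the merged pair is uniform among its ten pairs of cherries.

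Given $X\in Q$, we have $X'\notin Q$ only if $ab$ is fixed at 1 or one of $ac,bu$ is fixed at 0. Each of $ac,bu$ is uniform among $2h(h-1)$ edges. So this has probability at most

$$\frac{n}{40h}+\frac{2\gamma n^2}{h(h-1)}\le\frac19.$$

Given $X'\in Q$, call a pair of its cherries *mergeable* if some way of merging them stays in $Q$. Such a merge changes only free edges. Two disjoint mergeable pairs could therefore be merged simultaneously, giving a tight covering in $Q$. So any two mergeable pairs intersect. They form a star or a triangle on the five cherries, and there are at most four of them. Consequently

$$\tfrac89\,\mu_3(Q)\le\Pr(X\in Q,\ X'\in Q)\le\tfrac4{10}\,\mu_5(Q).\qquad\square$$

**Lemma 15.** *If an admissible face $Q$ fixes more than $n/40$ edges at 1, then $\mu_3(Q)\le\pi(Q)/(20n^2)$.*

**Proof.** Let $W$ be the set of nodes incident with more than $n/4$ edges fixed at 0. Then $|W|\le16\gamma n$. Partition the 0–1 points of $Q$ into faces $Q'$ by fixing all edges that meet $W$. It suffices to prove the inequality for each $Q'$ with $\mu_3(Q')>0$. Such a face fixes some number $j>n/40$ of edges at 1, and at most $18\gamma n^2$ edges at 0.

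Since $Q'$ contains a covering, a node not covered by these $j$ edges lies outside $W$. It has at least $n-1-n/4-|W|\ge n/2$ free edges, so the random edge set contains one of them with probability at least $1/2$. By Harris' inequality [8], increasing events in a product measure are positively correlated. Using also $1-p\ge4^{-p}$, which holds for $p\le1/2$, we get

$$\pi(Q')\ge p^j(1-p)^{18\gamma n^2}2^{-n}\ge(L/n)^j\,4^{-n}.$$

Since $\mu_3(Q')>0$, the $j$ edges contain a matching with $i=j-3$ edges. The number of matchings of this size in $K_n$ is

$$\frac{n(n-1)\cdots(n-2i+1)}{2^i\,i!}\ge\frac{(n/\mathrm e)^{2i}}{n^i}\ge\Big(\frac n8\Big)^i.$$

A covering drawn from $\mu_3$ contains at most $2^n$ of them and, by symmetry, contains each with the same probability. Thus $\mu_3(Q')\le2^nn^3(8/n)^j$. For large $n$ it follows that

$$\frac{\pi(Q')}{\mu_3(Q')}\ge\frac{2^{160j}}{8^nn^3}\ge\frac{2^n}{n^3}\ge20n^2.\qquad\square$$

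**Proof of Theorem 13.** Let $\Lambda$ be the number of tight coverings, and put

$$\nu=\Lambda\mu_1-\mu_3+\frac9{20}\,\mu_5+\frac1{20n^2}\,\pi.$$

This signed measure is supported on coverings and has positive total mass. Every admissible face $Q$ has $\nu(Q)\ge0$. Indeed, if $Q$ contains a tight covering then $\Lambda\mu_1(Q)\ge1$, and otherwise Lemma 14 or Lemma 15 applies.

Let $k=\lfloor\gamma n^2\rfloor$, and let $Q$ and $g$ be as in (10). Split $Q$ by fixing the fewer than $n$ variables that occur in $g$. The resulting faces are admissible, and $g$ is constant on each. Those on which $g<0$ contain no covering and have measure zero. Hence (10) holds.

Finally,

$$\sum_y\nu(y)\big(y(E)-s-1\big)\le-1+\frac9{20}\cdot2+\frac1{20}<0.$$

After normalization, the mean of $\nu$ is therefore a violating point of $\mathrm{SA}^k(\mathscr K)$. □

This determines the order of the SA-index. We do not know its exact value.

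## 7. The ranks of the odd set inequalities

Theorem 10 passes to proper subsets of nodes by the extension used in [1, Lemma 19].

**Lemma 16.** *Let $G[U]$ be factor-critical with $|U|\ge3$, and suppose $G-U$ has no isolated node. Then the $N_c$-rank of the $U$-inequality relative to $\mathscr K(G)$ is at least $\varphi(G[U])$.*

**Proof.** Extend vectors on $E(U)$ by 0 on $\delta(U)$ and by 1 on $E(V\setminus U)$. This maps $\mathscr K(G[U])$ into $\mathscr K(G)$, and so does the same for their iterates under $N_c$. It preserves the left side of the $U$-inequality. Now apply Theorem 10. □

If $|U|=|V|-1$, the $U$-inequality is half the sum of the node constraints in (1), so it has rank 0. The next theorem settles all other cases for complete graphs.

**Theorem 17.** *Let $G=K_n$ and $|U|=2r+1\ge3$, with $|U|\ne n-1$. Then the $N_c$-, $N_+$-, $N$- and disjunctive ranks of the $U$-inequality all equal $r^2$.*

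**Proof.** Lemma 16 gives the lower bound. For the upper bound, split $U$ into parts of sizes $r$ and $r+1$, which together contain $\binom r2+\binom{r+1}2=r^2$ edges, and use Lemma 2 and (3). □

For each of $N_c$, $N_+$ and $N$, the index is the largest rank of an inequality in (1) or (2). When $n=2s+2$, the largest odd size other than $n-1$ is $2s-1$. This gives the counterpart of Theorem 12 for even order.

**Corollary 18.** *For every $s\ge1$, the $N_c$-, $N_+$- and $N$-indices of the covering problem on $K_{2s+2}$ equal $(s-1)^2$.*

## References

[1] N.E. Aguilera, S.M. Bianchi, G.L. Nasini, Lift and project relaxations for the matching and related polytopes, Discrete Appl. Math. 134 (2004) 193–212.

[2] Y.H. Au, N. Lindzey, L. Tunçel, On connections between association schemes and analyses of polyhedral and positive semidefinite lift-and-project relaxations, arXiv:2008.08628.

[3] Y.H. Au, L. Tunçel, Stable set polytopes with rank $|V(G)|/3$ for the Lovász–Schrijver SDP operator, arXiv:2501.07413.

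[4] E. Balas, S. Ceria, G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs, Math. Programming 58 (1993) 295–324.

[5] M.L. Balinski, On maximum matching, minimum covering and their connections, in: H. Kuhn (Ed.), Proceedings of the Princeton Symposium on Mathematical Programming, 1970, pp. 303–312.

[6] J.A. Bondy, V. Chvátal, A method in graph theory, Discrete Math. 15 (1976) 111–135.

[7] M.X. Goemans, L. Tunçel, When does the positive semidefiniteness constraint help in lifting procedures? Math. Oper. Res. 26 (2001) 796–815.

[8] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

[9] M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming, Math. Oper. Res. 28 (2003) 470–496.

[10] L. Lovász, M.D. Plummer, Matching Theory, North-Holland, Amsterdam, 1986.

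[11] L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, SIAM J. Optim. 1 (1991) 166–190.

[12] C. Mathieu, A. Sinclair, Sherali–Adams relaxations of the matching polytope, in: Proceedings of the 41st ACM Symposium on Theory of Computing, 2009, pp. 293–302.

[13] A.A. Razborov, On the distributional complexity of disjointness, Theoret. Comput. Sci. 106 (1992) 385–390.

[14] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.

[15] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

[16] T. Stephen, L. Tunçel, On a representation of the matching polytope via semidefinite liftings, Math. Oper. Res. 24 (1999) 1–7.
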